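# Beyond the Lasso at What Cost? Statistical Limits of Feature-Partitioned Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal variant of CoCoA fits the lasso on data partitioned by feature, using messages whose length does not grow with the number of features $n$. It also permits arbitrary local solvers, so the usual computational reason to prefer the lasso to best subset selection is absent from its cost model. We ask whether a different method could predict better with comparable communication, and show that in the worst case it cannot. Every interactive protocol with at most $n^{1-\delta}$ bits suffers the lasso's prediction risk, including its slow rate and its dependence on the restricted eigenvalue. No complexity assumption or restriction on the estimator is needed. When $n$ is much larger than the other parameters we obtain exact constants. For 2-sparse signals, $n^\theta$ bits reduce the risk by exactly the factor $\sqrt{1-\theta}$. For moderately sparse signals they gain nothing, for every $\theta<1$. Finally, matching best subset selection for $s$-sparse signals on arbitrary designs takes $\widetilde\Theta(ns)$ bits.

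## 1. Introduction

When a regression problem has many more features than training points, it is natural to divide the features among machines. Smith et al. (2018) developed the CoCoA framework for this layout, with the lasso as a main application. In each round, every machine applies a solver of its choice to a local subproblem and sends one vector of length $m$, the number of training points. The guiding premise is that communication is expensive and local work is cheap.

This premise raises a question about the regularizer. Best subset selection predicts an $s$-sparse signal with total squared error $O(s\log n)$ on every design. The lasso can be much worse when features are correlated, and it is normally preferred because subset selection is NP-hard. If only communication is counted, is there still a reason to settle for the lasso?

We show that there is. A sparse model can outperform the lasso by combining features that nearly cancel. When these features are stored on different machines, no machine sees anything unusual, and finding the cancellation requires communication nearly linear in $n$.

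### 1.1 Contributions

**Optimality of CoCoA.** For every budget between the cost of CoCoA and $n^{1-\delta}$ bits, we determine the minimax prediction risk up to a factor depending only on $\delta$. It is the classical lasso bound. The lower bound allows unlimited computation, any number of rounds, and outputs that are not sparse.

**Exact constants.** For 2-sparse signals we find the exact trade-off between risk and communication, attained by a new screening protocol. For larger sparsity the trade-off disappears, and CoCoA's leading constant remains optimal for all $o(n)$ budgets above its own cost.

**The cost of subset selection.** We prove that, on unrestricted designs with polynomially bounded coefficients, $\Omega(ns)$ bits are needed to improve on the trivial risk by more than a constant factor. A sketching protocol reaches the centralized rate with $\widetilde O(ns)$ bits.

## 2. Background and Setup

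Let $A=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ have columns with $\|x_i\|\le1$. The responses are
$$b=v^\star+\xi,\qquad v^\star=A\alpha^\star,\qquad \xi\sim N(0,I_m).$$
The risk of a prediction $\hat v\in\mathbb R^m$ is $\mathbb E\|\hat v-v^\star\|^2$. Dividing by $m$ gives the usual mean squared error. We write $c,c',c_0,c_1,\dots$ for positive absolute constants.

### 2.1 Definitions

**Definition 1 (Instances).** The class $\mathcal C(s,B,\kappa)$ consists of the pairs $(A,\alpha^\star)$ with $\|\alpha^\star\|_0\le s$ and $\|\alpha^\star\|_1\le B$ that satisfy the restricted eigenvalue condition
$$\|A\Delta\|^2\ge\kappa\|\Delta\|^2\quad\text{whenever }\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\text{ for some }|S|\le s .$$
Taking $\kappa=0$ imposes no eigenvalue condition.

**Definition 2 (Lasso rate).**
$$\rho:=\min\Big\{m,\ B^2,\ B\sqrt{\log n},\ \frac{s\log n}{\kappa}\Big\}.$$

The first two terms bound the risks of predicting $b$ and $0$. The last two are the slow and fast rates of the lasso.

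### 2.2 Data Partitioning

Each of $K\ge2$ machines holds $b$ and $n/K$ columns of $A$. In a *$C$-bit protocol*, the machines take turns broadcasting at most $C$ bits in total. They know the parameters of the class, share public randomness, and have unlimited computing power. At the end, machine 1 outputs any vector $\hat v$. Our object of study is
$$R(C):=\inf_{C\text{-bit protocols}}\ \sup_{\mathcal C(s,B,\kappa)}\ \mathbb E\|\hat v-v^\star\|^2 .$$

### 2.3 Assumptions

We assume throughout that $s\ge2$, $B\ge2$, $0\le\kappa\le1/512$, and $c_0s\log n\le m\le n$ for a sufficiently large $c_0$.

## 3. The Methods

We use three protocols. Each outputs $0$ if it aborts, and otherwise projects its answer onto the ball of radius $B$. This ball contains $v^\star$, so the loss never exceeds $4B^2$.

### 3.1 CoCoA with Finite Messages

The first protocol is CoCoA-Primal with its default parameters $\gamma=1$, $\sigma'=K$ and exact local solves. The subscript $[k]$ denotes the block held by machine $k$.

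> **Algorithm 1.** Given $\varepsilon\in(0,1]$, set $\lambda_0=\sqrt{2\log(2nB^2)}$, $\lambda=(1+\varepsilon)\lambda_0$ and $T=\lceil12KB^2/\varepsilon^2\rceil$. Start from $\alpha=0$, $\tilde v=0$, and repeat $T$ times:
>
> 1. Machine $k$ adds to $\alpha_{[k]}$ a minimizer $\Delta$ of
> $$\langle\tilde v-b,A_{[k]}\Delta\rangle+\tfrac K2\|A_{[k]}\Delta\|^2+\lambda\|\alpha_{[k]}+\Delta\|_1 .$$
> 2. It broadcasts $A_{[k]}\alpha_{[k]}$ with Euclidean error at most $1/(KT)$, aborting if this vector has norm above $7B/\varepsilon$.
> 3. The sum of the messages becomes $\tilde v$.
>
> Return $\tilde v$.

### 3.2 Screening for Two Features

The second protocol spends about $n^\theta$ bits to publish every column that is unusually correlated with the residual. Splitting the noise lets it compare two candidate fits without bias.

> **Algorithm 2.** Given $\theta\in(0,1)$ and $0<\varepsilon<\theta/2$, set $\lambda^2=2(1+\varepsilon^2)(1-\theta+2\varepsilon)\log n$ and $S=\emptyset$. Draw a public $z\sim N(0,I)$, and let $b_1=b+\varepsilon z$ and $b_2=b-z/\varepsilon$.
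>
> 1. Let $v_0$ be the point of least norm with $|\langle x_i,b_1-v_0\rangle|\le\lambda$ for all $i\in S$. Let $V=\{i:|\langle x_i,b_1-v_0\rangle|>\lambda+1\}$. Each machine announces how many members of $V$ it holds.
> 2. If $|V|>n^{\theta-\varepsilon}$, broadcast a uniformly random column of $V$, add it to $S$, and return to step 1. Abort if $|S|>B^2$.
> 3. Broadcast the columns of $V$. Each machine finds the best least squares fit to $b_1$ using one column of $V$ and one of its own, and broadcasts the latter column. Let $v_1$ be the best of these fits, or $0$ if $V$ is empty.
> 4. Return whichever of $v_0,v_1$ is closer to $b_2$.

### 3.3 Sketched Subset Selection

The third protocol applies the iterative Hessian sketch of Pilanci and Wainwright (2016) to a sparsity constraint. Every number is sent with $O(\log(nB))$ bits.

> **Algorithm 3.** Abort if $\|b\|>B(1+\sqrt m)$. Draw a public $d\times m$ matrix $\Gamma$ with independent entries $\pm d^{-1/2}$, where $d=\lceil cs\log(nB)\rceil$, and broadcast every $\Gamma x_i$. Start from $\alpha^0=0$ and repeat $\lceil\log B\rceil$ times:
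>
> 1. The owners of the support of $\alpha^t$ broadcast their contributions to $A\alpha^t$. Then all correlations $\langle x_i,b-A\alpha^t\rangle$ are broadcast.
> 2. Let $\alpha^{t+1}$ minimize $\tfrac12\|\Gamma A(\alpha-\alpha^t)\|^2-\langle b-A\alpha^t,A(\alpha-\alpha^t)\rangle$ over $\|\alpha\|_0\le s$, $\|\alpha\|_1\le B$.
>
> Assemble and return the last fit $A\alpha^t$.

## 4. Risk Analysis

We state the results here and prove them in the appendices.

### 4.1 Proof Strategy: Hiding a Cancellation Between Machines

For lower bounds we merge the machines into two parties. Alice, who includes machine 1, and Bob each hold at least $n/3$ columns. Alice's *view* consists of her input, the public randomness and the transcript.

Our first lemma shows that two strongly dependent columns remain hidden as long as each, on its own, resembles the columns stored with it.

**Lemma 1.** *Let Alice and Bob each hold at least $N$ columns, all independent with law $\nu$. Independently, let $(U,U',Z)$ be a random triple. Suppose that the laws of $U$ and $U'$ are absolutely continuous with respect to $\nu$, and that each is at most $\Lambda\nu$ plus a measure of mass $\varepsilon_0$.*

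*In the planted experiment, $U$ replaces a uniformly random column of Alice and $U'$ replaces one of Bob. In the half-planted experiment, only Alice's column is replaced. For any $C$-bit protocol, the laws of $(Z,\text{Alice's view})$ in the two experiments have total variation distance at most*
$$2\varepsilon_0+2\sqrt{\Lambda C/N}.$$

The factor $\Lambda$ accounts for the correlation of the planted columns with $b$. A correlation of $\mu$ standard deviations costs $\Lambda\approx e^{\mu^2/2}$, so the columns stay hidden up to $\mu\approx\sqrt{2\log(n/C)}$. The resulting risk is about $B\mu$.

### 4.2 Rates for Sublinear Communication

The upper bound combines standard analyses of the lasso and of inexact proximal steps.

**Theorem 2.** *Algorithm 1 uses at most $C_\varepsilon:=cK^2mB^2\varepsilon^{-2}\log(KmB/\varepsilon)$ bits. Its risk is at most $(\sqrt{(\lambda+1)B}+2)^2+4$. For $\varepsilon=1$, its risk is also $O(s\lambda_0^2/\kappa)$.*

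The budget $C_\varepsilon$ does not depend on $n$. Our first main result says that raising it almost to $n$ does not change the order of the risk.

**Theorem 3.** *Let $\delta\in(0,1)$, and let $n$ be sufficiently large in terms of $\delta$. Then $R(C)\ge c\delta\rho$ for all $C\le n^{1-\delta}$. Consequently,*
$$c\,\delta\,\rho\le R(C)\le c'\rho\qquad\text{whenever }C_1\le C\le n^{1-\delta}.$$

### 4.3 Exact Constants

**Theorem 4.** *Let $\kappa=0$ and $n\to\infty$, with $K,m=n^{o(1)}$, $B/\sqrt{\log n}\to\infty$ and $B\sqrt{\log n}/m\to0$. Fix $\theta\in(0,1)$.*

*(a) For every $s$, Algorithm 1 attains risk at most $(1+o(1))B\sqrt{2\log n}$ with $n^{o(1)}$ bits.*

*(b) If $s=2$, then*
$$R(n^\theta)=(1+o(1))\,B\sqrt{2(1-\theta)\log n}.$$

*(c) If $s^2\sqrt{\log n}/B\to\infty$, then*
$$R(n^\theta)=(1+o(1))\,B\sqrt{2\log n},$$
*and the lower bound holds for every $C=o(n)$.*

The lower bound in (b) applies to every $s\ge2$. Letting $\theta\to0$ shows that CoCoA is asymptotically minimax, including its constant, among all protocols with $n^{o(1)}$ bits.

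### 4.4 Reaching the Centralized Rate

**Theorem 5.** *Let $\kappa=0$.*

*(a) Algorithm 3 attains risk $O(s\log n)$ with $O(ns\log^2(nB))$ bits.*

*(b) If $B\ge c_1m^2$ and $C\le c\,ns$, then $R(C)\ge c'm$.*

For example, let $\beta=B/\sqrt{\log n}$ in the regime of Theorem 4, and suppose that $\sqrt\beta\ll s\ll\beta$. Then $R(n^\theta)$ is asymptotically constant on $0<\theta<1$, and is smaller by an unbounded factor for every $\theta>1$.

## 5. Applications

**Nonconvex regularizers.** One might run CoCoA with an $L_0$, SCAD or MCP penalty, or distribute a greedy selection method. Such a scheme sends a bounded number of length-$m$ vectors per machine per round. If it forms its prediction within $n^{1-\delta}$ bits in total, Theorem 3 applies, even when every local subproblem is solved to global optimality.

**Streaming over features.** An algorithm that stores $b$ and makes $P$ passes over the columns with $M$ further bits of memory yields a two-machine protocol with $2PM$ bits. Our lower bounds therefore apply with $C=2PM$.

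**Primal vs. dual.** Suppose the data are instead partitioned by training point, as in CoCoA-Dual. Each machine can run best subset selection on its own rows. This gives total risk $O(Ks\log n)$, and the predictions can be gathered with $O(m\log(mB))$ bits. For $K=2$ this is the centralized rate, although the two machines may select different models. Under the feature partition, the same guarantee needs $\Omega(ns)$ bits when $B\ge c_1m^2$ and $m\gg s\log n$.

## 6. Related Work

**Limits of efficient sparse regression.** The lasso bounds in Theorem 2 are classical (see Bickel et al., 2009). Foygel and Srebro (2011) gave a 2-sparse example on which the lasso attains only the slow rate. The closest results to Theorem 3 are by Zhang, Wainwright and Jordan. Their 2014 paper proves that dependence on the restricted eigenvalue is necessary for polynomial-time estimators with $s$-sparse output, assuming $\mathsf{NP}\not\subset\mathsf{P/poly}$. Their 2017 paper proves slow-rate lower bounds for local optima of coordinate-separable M-estimators. Buhai et al. (2024) and Kelner et al. (2024) give evidence of an $s$-to-$s^2$ computational gap by planting a near dependency among Gaussian features. We borrow the idea of nearly cancelling features from these works. Our restriction is on communication, which allows unconditional bounds for arbitrary estimators.

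**Distributed estimation.** Braverman et al. (2016) prove communication lower bounds for sparse regression partitioned by training point. For the feature partition, Chen et al. (2017) bound the rounds needed by a class of convex optimization methods. The recent preprint arXiv:2612.12417 fixes an accuracy attained by a distributed lasso and shows that the least communication needed for it has order $Km\log m$, in our notation. We address the complementary question of whether much more communication can buy better accuracy.

**Information complexity.** Lemma 1 adapts the information-theoretic approach to set disjointness of Bar-Yossef et al. (2004). Related hidden-coordinate arguments appear in Shamir (2014) and Dagan and Shamir (2018). Theorem 5(b) uses the direct-sum embedding of Barak et al. (2013), and the idea that low information cost yields large rectangles (Braverman and Weinstein, 2016).

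**Sampling and sketching.** Sampling a violated constraint, as Algorithm 2 does, goes back to Clarkson (1995), and Gaussian noise splitting is a standard device. Theorem 5(a) is an adaptation of Pilanci and Wainwright (2016). Mai et al. (2023) determine the optimal number of rows of an oblivious linear sketch for sparse regression. Theorem 5(b) concerns arbitrary interactive protocols.

## 7. Discussion

When features are distributed and communication is limited to $n^{1-\delta}$ bits, the convexity required by CoCoA costs nothing in the order of the worst-case prediction risk. This is a statement about worst-case designs that are not known in advance. The matching upper bound requires $n$ to be large compared with $K^2mB^2$.

Two questions remain open. We do not know the exact constant in $R(n^\theta)$ for sparsities between those of Theorem 4(b) and 4(c). We also do not know the risk for budgets between $n$ and $ns$ when $B$ is well below $m^2$.

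## Appendix A. Proofs of the Upper Bounds

Let $Z_j$ be the largest norm of the projection of a standard Gaussian vector onto a span of $j$ columns. A union bound gives $\mathbb EZ_j^2=O(j\log n)$.

### A.1 Proof of Theorems 2 and 4(a)

Let $\hat\alpha$ minimize $\mathcal O(\alpha)=\frac12\|A\alpha-b\|^2+\lambda\|\alpha\|_1$, and put $\Delta=\hat\alpha-\alpha^\star$. The event $\|A^\top\xi\|_\infty\le\lambda_0$ fails with probability at most $B^{-2}$, which contributes at most $4$ to the risk. We work on this event.

*Statistical error.* The optimality conditions give
$$\|A\Delta\|^2\le\langle\xi,A\Delta\rangle+\lambda\|\alpha^\star\|_1-\lambda\|\hat\alpha\|_1\le\lambda B+|\langle\xi,v^\star\rangle|-\varepsilon\lambda_0\|\hat\alpha\|_1. \tag{1}$$
Hence $\|\hat\alpha\|_1\le3B/\varepsilon$, and the expectation of $\|A\Delta\|^2$ over our event is at most $(\lambda+1)B$.

For $\varepsilon=1$ and $S=\operatorname{supp}\alpha^\star$, the first inequality gives $\|A\Delta\|^2\le\lambda_0(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)$. So $\Delta$ lies in the cone of Definition 1, and $\|A\Delta\|^2\le9s\lambda_0^2/\kappa$.

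*Optimization error.* Put $|\alpha|^2=K\sum_k\|A_{[k]}\alpha_{[k]}\|^2$, so that $\|A\alpha\|\le|\alpha|\le\sqrt K\|\alpha\|_1$. With exact messages, the sum of the subproblems at $\alpha^t$ lies, up to an additive constant, between $\mathcal O$ and $\mathcal O+\frac12|\cdot-\alpha^t|^2$. It is 1-strongly convex in the seminorm $|\cdot|$. Since $\|\tilde v-A\alpha^t\|\le1/T$, every $\alpha$ satisfies
$$\mathcal O(\alpha^{t+1})\le\mathcal O(\alpha)+\tfrac12|\alpha-\alpha^t|^2-\tfrac12|\alpha-\alpha^{t+1}|^2+\tfrac1T|\alpha-\alpha^{t+1}|. \tag{2}$$

Taking $\alpha=\alpha^t$ shows that $\mathcal O$ increases by at most $1/(2T^2)$ per round. Taking $\alpha=\hat\alpha$ and writing $r_t=|\hat\alpha-\alpha^t|$ gives $r_{t+1}\le r_t+2/T$. Since $r_0\le3\sqrt KB/\varepsilon$, every message has norm at most $(2r_0+2)/\sqrt K\le7B/\varepsilon$, so no machine aborts. Summing (2) yields
$$\tfrac12\|A\alpha^T-A\hat\alpha\|^2\le\mathcal O(\alpha^T)-\mathcal O(\hat\alpha)\le\frac{r_0^2+2r_0+5}{2T}\le\frac12 .$$
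Thus $\|\hat v-v^\star\|\le\|A\Delta\|+2$, which proves the risk bounds.

The protocol sends $TKm$ numbers of $O(\log(KmB/\varepsilon))$ bits each. For Theorem 4(a), take $\varepsilon=1/\log n$ and note that $B=n^{o(1)}$. ∎

### A.2 Proof of the Upper Bound in Theorem 4(b)

First round each column toward zero with error at most $B^{-3}$. This moves $v^\star$ by at most $B^{-2}$ and changes the law of $b$ by at most $B^{-2}$ in total variation, so it changes the risk by $O(1)$. We may therefore assume that a column can be sent exactly with $n^{o(1)}$ bits. Algorithm 2 then uses $n^{\theta-\varepsilon+o(1)}$ bits.

The noises $\xi_j=b_j-v^\star$, $j=1,2$, are independent. Call column $i$ *bad* if $|\langle x_i,\xi_1\rangle|>\lambda$. The expected number of bad columns is at most $2n^{\theta-2\varepsilon}$. Hence step 2 ever draws one with probability at most $2(B^2+1)n^{-\varepsilon}=o(B^{-2})$.

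Suppose that no bad column is drawn. Then $v^\star$ is always feasible in step 1, so
$$\|v_0\|\le B,\qquad\langle v_0,v^\star-v_0\rangle\ge0 .$$
Each new constraint moves $v_0$ by more than $1$ within the previous feasible set. It therefore increases $\|v_0\|^2$ by more than $1$, and the algorithm does not abort.

If the support of $\alpha^\star$ misses the final set $V$, then
$$\|v_0-v^\star\|^2\le\langle v^\star,v^\star-v_0\rangle=\langle v^\star,b_1-v_0\rangle-\langle v^\star,\xi_1\rangle\le B(\lambda+1)+|\langle v^\star,\xi_1\rangle| .$$
If it meets $V$, then $\|b_1-v_1\|\le\|b_1-v^\star\|$, so $\|v_1-v^\star\|\le2\sqrt{1+\varepsilon^2}\,Z_4$. The better of the two candidates thus has expected loss at most $B\lambda+O(B+\log n)=(1+o(1))B\lambda$.

Let $e$ and $e'$ be the distances from $v^\star$ of the selected and rejected candidates. Let $G\sim N(0,1+\varepsilon^{-2})$ be the component of $\xi_2$ along $v_0-v_1$. Step 4 guarantees $e^2-e'^2\le2|G|(e+e')$, so $e\le e'+2|G|$. The risk is therefore at most $(1+o(1))B\lambda$. Let $\varepsilon\to0$. ∎

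### A.3 Proof of Theorem 5(a)

By the standard subspace embedding bound for sign matrices and a union bound, with probability at least $1-B^{-2}$ we have
$$|\langle\Gamma u,\Gamma u'\rangle-\langle u,u'\rangle|\le\tfrac19\|u\|\|u'\|$$
for all $u,u'$ in the span of any $3s$ columns. The algorithm aborts with probability at most $B^{-2}$. These two failures contribute $O(1)$ to the risk.

The stated precision determines the objective of step 2 to within $1$ on its feasible set. Put $e_t=A\alpha^t-v^\star$. Comparing $\alpha^{t+1}$ with $\alpha^\star$ gives
$$\tfrac12\|\Gamma e_{t+1}\|^2\le\langle\xi,e_{t+1}\rangle+\langle\Gamma e_t,\Gamma e_{t+1}\rangle-\langle e_t,e_{t+1}\rangle+2 .$$
Hence $\|e_{t+1}\|\le\frac14\|e_t\|+3Z_{2s}+3$. Since $\|e_0\|\le B$, the final error is $O(Z_{2s}+1)$.

The sketches contain $nd$ numbers, and each iteration sends at most $sm+n\le2ns$ numbers. ∎

## Appendix B. Proofs of the Lower Bounds for Sublinear Communication

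Each proof constructs a random instance in which $b\sim N(v^\star,I)$ conditionally on $(A,\alpha^\star)$. If, with probability $\pi$, the instance lies in $\mathcal C(s,B,\kappa)$ and the loss is at least $r$, then the worst-case risk is at least $\pi r$.

### B.1 Proof of Lemma 1

Fix all of the protocol's randomness. A transcript $\pi$ then corresponds to a rectangle $\mathcal R_\pi\times\mathcal R'_\pi$ of inputs $(X,X')$. With nothing planted, let $p_\pi$ be its probability, and define
$$f_\pi(i,u)=\frac{\Pr(X\in\mathcal R_\pi\mid X_i=u)}{\Pr(X\in\mathcal R_\pi)} .$$
Define $f'_\pi(j,u')$ in the same way for Bob. By absolute continuity we can ignore transcripts with $p_\pi=0$.

Condition on the planted positions $i,j$ and on $(U,U',Z)$. Transcript $\pi$ has probability $p_\pi f_\pi f'_\pi$ in the planted experiment and $p_\pi f_\pi$ in the half-planted one. Given $\pi$, Alice's input has the same law in both. The conditional distance is therefore
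$$\sum_\pi p_\pi f_\pi(1-f'_\pi)_+\le\sum_\pi p_\pi(f_\pi-1)_++\sum_\pi p_\pi(1-f'_\pi)_+=:D(i,U)+D'(j,U').$$

Here $D(i,u)$ is the distance between the law of the transcript $\Pi$ and its law given $X_i=u$, both with nothing planted. Pinsker's inequality and independence of the columns give
$$\sum_i\mathbb E_\nu D(i,X_i)^2\le\sum_iI(X_i;\Pi)\le C .$$
For uniform $i$, the assumption on $U$ and Cauchy–Schwarz now give $\mathbb ED(i,U)\le\varepsilon_0+\sqrt{\Lambda C/N}$. The same bound holds for $D'$. ∎

### B.2 Planted Pairs

Choose an integer $1\le h\le n/12$, and numbers $q\in(0,1]$ and $\tau>0$ with $p:=2h\tau^2/q\le\frac12$. Draw $b\sim N(0,I/(1-p))$. Independently, draw $h$ independent jointly Gaussian pairs $(z_j,z'_j)$ with standard marginals and cross-covariance $-(1-q)I$.

Place the columns $\tau b+z_j$ at uniformly random distinct positions of Alice, and the columns $\tau b+z'_j$ at such positions of Bob. All other columns are independent $N(0,I)$. We will rescale these raw columns later.

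Given the positions, the design depends on $b$ only through the pair sums $2\tau b+z_j+z_j'$, whose noise has covariance $2qI$. The posterior precision of $b$ is thus $(1-p)+2h\tau^2/q=1$. So, given the design and the positions, $b\sim N(v^\star,I)$ with
$$v^\star=\frac\tau q\sum_{j=1}^h\big[(\tau b+z_j)+(\tau b+z'_j)\big]. \tag{3}$$

**Lemma 6.** *For every $\varepsilon\in(0,1)$ there is an $L$ with the following property. Suppose that $C\ge1$, $m\ge Lh$, $\ell:=\log(n/C)\ge L$, and $\tau^2m/(1-p)\le2(1-\varepsilon)\ell$. Then every $C$-bit protocol satisfies*
$$\|\hat v-v^\star\|^2\ge(1-\varepsilon)(1-q/2)\,pm$$
*with probability at least $1-\varepsilon$.*

*Proof.* In this proof, $o(1)$ refers to $L\to\infty$ with $\varepsilon$ fixed. Put $\zeta_j=\frac\tau q(z'_j+(1-q)z_j)$. These vectors are independent $N(0,\sigma^2I)$ with $\sigma^2=(1-q/2)p/h$, and they are independent of $b$ and of all the $z_j$. With $\zeta=\sum_j\zeta_j$, equation (3) reads
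$$v^\star=pb+\tau\sum_jz_j+\zeta .$$
Let $e$ be a unit vector parallel to $\hat v-pb-\tau\sum_jz_j$, or a fixed unit vector if this difference is zero. Then $\|\hat v-v^\star\|^2\ge\|\zeta\|^2-\langle e,\zeta\rangle^2$.

Fix $j$. Condition on $b$ and on the positions and values of all other planted pairs. Each party has at least $n/4$ remaining columns. With probability $1-o(1)$, the number $\mu_b=\tau\|b\|$ satisfies $\mu_b^2\le(2-\varepsilon)\ell$.

Under the law of a planted column, its log density relative to $N(0,I)$ is distributed as $N(\mu_b^2/2,\mu_b^2)$. By Chebyshev's inequality, Lemma 1 applies with
$$\Lambda=e^{(1-\varepsilon/4)\ell},\qquad\varepsilon_0=\frac{32}{\varepsilon^2\ell},\qquad Z=(z_j,\zeta_j),$$
and gives distance $o(1)$. In the half-planted experiment, $e$ is independent of $\zeta_j$. Hence, for $t=(m/h)^{1/4}$, in the planted experiment
$$\Pr(|\langle e,\zeta_j\rangle|>t\sigma)\le t^{-2}+o(1)=o(1).$$

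By Markov's inequality, with probability $1-o(1)$ only $o(h)$ indices exceed this threshold. Also with probability $1-o(1)$, the Gaussian matrix $[\zeta_1,\dots,\zeta_h]$ has operator norm at most $3\sigma\sqrt m$. On these events,
$$|\langle e,\zeta\rangle|\le ht\sigma+\sqrt{o(h)}\cdot3\sigma\sqrt m=o(\sigma\sqrt{hm}).$$
Finally, $\|\zeta\|^2=(1+o(1))\sigma^2hm$ with probability $1-o(1)$. ∎

### B.3 Proof of Theorem 3

We use Theorem 1 of Raskutti et al. (2010). If $X\in\mathbb R^{m\times n}$ has independent $N(0,\Sigma)$ rows, then with probability at least $1-c'e^{-cm}$, every $\Delta$ satisfies
$$\frac{\|X\Delta\|}{\sqrt m}\ge\frac14\|\Sigma^{1/2}\Delta\|-9\sqrt{\frac{\max_i\Sigma_{ii}\,\log n}{m}}\;\|\Delta\|_1. \tag{4}$$

We may take $C=n^{1-\delta}$, so that $\ell=\delta\log n$. For a large constant $c_2$, let $q_0=\max\{256\kappa,\ c_2s\log n/m\}$. Our standing assumptions give $q_0\le\frac12$. Set
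$$\mu=\min\Big\{\frac{\sqrt\ell}2,\frac B4\Big\},\qquad M=\min\Big\{\frac{2\lfloor s/2\rfloor}{q_0},\ \frac B{2\mu},\ \frac m{2\mu^2}\Big\}\ge2 .$$
Use the planted pairs with
$$h=\min\{\lfloor s/2\rfloor,\lfloor M/2\rfloor\},\qquad q=2h/M,\qquad\tau=\mu/\sqrt m .$$
Then $q_0\le q\le1$ and $p=M\mu^2/m\le\frac12$.

Let $A$ be the raw design divided by $2\sqrt m$. By (3), $\|\alpha^\star\|_0=2h\le s$ and $\|\alpha^\star\|_1=2\mu M\le B$. Given the positions, the raw rows are independent Gaussians with $\Sigma\succeq qI$ and $\Sigma_{ii}\le2$. With probability at least $3/4$, all columns of $A$ have norm at most $1$ and (4) holds. On the cone of Definition 1 we have $\|\Delta\|_1\le4\sqrt s\|\Delta\|$, so (4) gives
$$\|A\Delta\|^2\ge q\|\Delta\|^2/256\ge\kappa\|\Delta\|^2 .$$

Lemma 6 with $\varepsilon=1/4$ now yields $R(C)\ge\frac3{16}M\mu^2$. If $\mu=B/4$, then $M\mu^2=B^2/8$. Otherwise,
$$M\mu^2\ge c\delta\min\{s\log n/\kappa,\ m,\ B\sqrt{\log n}\}.$$

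For the upper bound, $C_1\le n$ implies $\lambda_0^2=O(\log n)$. Use whichever of Algorithm 1, $\hat v=b$ and $\hat v=0$ has the best guarantee. ∎

### B.4 Proof of the Lower Bound in Theorem 4(b)

Fix a small $\varepsilon>0$, and let $\mu^2=2(1-2\varepsilon)(1-\theta)\log n$. Take $h=1$, $\tau=\mu/\sqrt m$ and $q=2(1+\varepsilon)\mu/B$. Then $q\to0$, $pm=B\mu/(1+\varepsilon)$ and $p\to0$.

Divide the raw design by $(1+\varepsilon)\sqrt m$. Then $\|\alpha^\star\|_1=B$. Since $m/\log n\to\infty$, all column norms are at most $1$ with probability $1-o(1)$. Apply Lemma 6 and let $\varepsilon\to0$. ∎

### B.5 Proof of Theorem 4(c)

The upper bound is part (a). For the lower bound, we put nearly all of the $L_1$ mass on public columns that are strongly correlated with $b$. These are cancelled by a hidden pair that is independent of $b$.

*Parameters.* Let $\beta=B/\sqrt{\log n}$ and $h=\min\{s-2,\lfloor\beta^{3/4}\rfloor\}$. Then $h=o(\beta)$ and $h^2/\beta\to\infty$. Choose $d\le m$ with $B\sqrt{\log n}=o(d)$ and $d=o(h^2\log n)$. Then choose $r\to0$ with $r^2h\to\infty$ and $dr^2/h=o(\log n)$. We work in $\mathbb R^d$, setting the remaining rows of the design to zero. For a fixed small $\varepsilon>0$, put
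$$\mu^2=2(1-\varepsilon)\log n,\qquad\tau=\frac\mu{\sqrt d},\qquad q=\frac{(1+2\varepsilon)h\mu}B,\qquad p=\frac{h\tau^2}q .$$
Both $q$ and $p$ tend to zero.

*Construction.* Draw $b\sim N(0,I/(1-p))$ and independent standard Gaussian vectors $y,z_0,z_1,\dots,z_h$. Reserve $h$ groups of $\lfloor n/(12h)\rfloor$ of Alice's columns, called *helpers*. In group $j$, a uniformly random column equals $\tau b+z_j$. Define
$$\bar z=h^{-1/2}\sum_{j=1}^hz_j,\qquad w=\sqrt{1-q}\,\bar z+\sqrt q\,y,$$
$$U=\sqrt{1-r^2}\,z_0-rw,\qquad U'=-\sqrt{1-r^2}\,z_0-rw .$$
Plant $U$ uniformly among Alice's other columns, and $U'$ uniformly among Bob's. All remaining columns are independent $N(0,I)$.

Consider the following combination of $h+2$ columns:
$$u=h^{-1/2}\sum_{j=1}^h(\tau b+z_j)+\frac{\sqrt{1-q}}{2r}(U+U')=\sqrt h\,\tau b+\omega,\qquad\omega=\bar z-\sqrt{1-q}\,w .$$
Here $\omega\sim N(0,qI)$. Given the positions, knowing the design is equivalent to knowing $u$ together with $w$, $z_0$, the contrasts $z_j-\bar z/\sqrt h$ and the unplanted columns. Everything in this list except $u$ is independent of $(b,\omega)$. As in (3), it follows that $b\sim N(v^\star,I)$ given the design and the positions, where
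$$v^\star=\frac{\sqrt h\,\tau}q\,u=pb+\sqrt h\,\tau\bar z-\sqrt{p(1-q)}\,y. \tag{5}$$

Divide the design by $(1+\varepsilon)\sqrt d$. All column norms are then at most $1$ with probability $1-o(1)$, and for large $n$,
$$\|\alpha^\star\|_1\le(1+\varepsilon)\frac{h\mu}q\Big(1+\frac1{r\sqrt h}\Big)\le B .$$

*Each hidden column looks ordinary.* Let $\mathcal W$ consist of $b$ and all the helpers. We claim that the law of $U$ given $\mathcal W$ has expected total variation distance $o(1)$ from $N(0,I)$. By symmetry, the same then holds for $U'$.

Condition on $b$ and on the components $t_i$ of the helpers along $b$. The planted positions are now independent across groups, with probabilities proportional to $e^{\mu_bt_i}$, where $\mu_b=\tau\|b\|$. With probability $1-o(1)$, the following all hold:

- $\mu_b=(1+o(1))\mu$;
- every $t_i$ is at most $\sqrt{2\log n}$;
- every group contains at least $n^{\varepsilon-o(1)}$ indices with $t_i\ge\mu_b$.

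The last two facts use $h=n^{o(1)}$. Every posterior probability is then at most
$$e^{\mu_b\sqrt{2\log n}-\mu_b^2}\,n^{-\varepsilon+o(1)}=n^{-a+o(1)},\qquad a=(1-\sqrt{1-\varepsilon})^2>0 .$$

Replacing the component of $U$ along $b$ by an independent standard normal costs $O(r)$ in total variation. For the components of $U$ and the helpers orthogonal to $b$, let $\mathcal L_S$ be the likelihood ratio against the standard Gaussian law when the planted set is $S$. Mehler's formula gives, under the standard Gaussian law,
$$\mathbb E[\mathcal L_S\mathcal L_{S'}]=\big(1-r^2(1-q)|S\cap S'|/h\big)^{-(d-1)}\le e^{2dr^2|S\cap S'|/h}.$$
Average over independent posterior draws $S,S'$. The chi-squared divergence of the mixture satisfies
$$1+\chi^2\le\big(1+n^{-a+o(1)}e^{2dr^2/h}\big)^h=1+o(1),$$
which proves the claim.

*Conclusion.* Apply Lemma 1 conditionally on $\mathcal W$, with $\Lambda=1$ and $Z=v^\star$. For $C=o(n)$, the planted and half-planted experiments are at distance $o(1)$.

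In the half-planted experiment, reveal $\mathcal W$, $\bar z$ and $U$ to Alice. Conditionally, $y$ is Gaussian with covariance $(1+r^2q/(1-r^2))^{-1}I=(1-o(1))I$, and the rest of her view is independent of $y$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. By (5), with probability $1-o(1)$ the loss is therefore at least
$$(1-o(1))\,pd=(1-o(1))\frac{B\mu}{1+2\varepsilon}.$$
Let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 5(b)

Let $s_0$ be a large constant. For $s<s_0$, use Lemma 6 with $h=1$, $\tau^2=1/m$, $q=4/m$ and $\varepsilon=1/4$, and divide the design by $2\sqrt m$. Then $p=\frac12$ and $\|\alpha^\star\|_1=m$, so $R(C)\ge c'm$ whenever $C\le e^{-L}n$.

Now let $s\ge s_0$. We give the parties many pairs of columns, each summing to a sparse combination of public vectors. One sum also contains a tiny multiple of the signal. We show that checking a single pair for this perturbation costs $\Omega(s)$ bits of information.

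### C.1 A Single Pair

Let $H=\lfloor n/12\rfloor$ and $d=\lfloor m/c_3\rfloor$ for a large constant $c_3$. We again work in $\mathbb R^d$. There exist vectors $u_1,\dots,u_H$ with average squared norm at most $4d$ such that
$$\phi(\omega):=\frac1H\sum_je^{-\langle u_j,\omega\rangle^2/2}\le\frac12\qquad\text{whenever }\|\omega\|\ge4. \tag{6}$$
Indeed, for independent standard Gaussian $u_j$, the mean of $\phi$ on the sphere $\|\omega\|=4$ is $17^{-1/2}<\frac14$. Symmetrization and contraction bound the expected uniform deviation on this sphere by $O(\sqrt{d/H})$, and $\phi$ is nonincreasing along rays. Markov's inequality shows that both properties hold with positive probability.

Fix such vectors. Let $w=\sum_{l=1}^{s-2}\gamma_lu_{j_l}$, with independent standard normal $\gamma_l$ and uniform indices $j_l$. Then $\mathbb Ew=0$, $\mathbb E\|w\|^2\le4sd$, and $w$ has characteristic function $\phi^{s-2}$.

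Let $z\sim N(0,W^2I)$ be independent of $w$, with $W^2=100sd$, and let $\nu$ denote its density. For $a\in\mathbb R^d$, let $\mathcal D_a$ be the law of
$$(x,x')=\Big(z+\frac{w+a}2,\ -z+\frac{w+a}2\Big).$$

**Lemma 7.** *Let Alice hold $x$ and Bob hold $x'$. Consider a randomized protocol with transcript $\Pi$, including the public coins, whose information cost in bits under $\mathcal D_0$ satisfies*
$$\mathcal I:=I(\Pi;x\mid x')+I(\Pi;x'\mid x)\le s/100 .$$
*If $\|a\|\le1/100$, then every event $E$ determined by $\Pi$ satisfies $\Pr_{\mathcal D_a}(E)\ge\Pr_{\mathcal D_0}(E)-\frac18$.*

*Proof.* Our estimates are affine in $\mathcal I$, so we may fix the public coins and average at the end. Logarithms in this proof are to base $2$, and $t=s/2$.

*Step 1: truncating the protocol.* Write $\Pr(\Pi=\pi\mid x,x')=f_\pi(x)g_\pi(x')$. Under $\mathcal D_0$, define
$$F_\pi(x')=\mathbb E[f_\pi(x)\mid x'],\qquad G_\pi(x)=\mathbb E[g_\pi(x')\mid x].$$
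Then $\mathcal I=\mathbb E\log(f_\Pi/F_\Pi)+\mathbb E\log(g_\Pi/G_\Pi)$. Each of these log likelihood ratios is below $-u$ with probability at most $2^{-u}$. Their expected absolute values therefore sum to at most $\mathcal I+6$. So both lie in $[-t,t]$, except with probability at most $(\mathcal I+6)/t$.

For integers $i,j$, define
$$S_{\pi ij}=\{x:\lfloor\log f_\pi(x)\rfloor=i,\ |\log G_\pi(x)-j|\le t+1\},$$
$$S'_{\pi ij}=\{x':\lfloor\log g_\pi(x')\rfloor=j,\ |\log F_\pi(x')-i|\le t+1\},$$
and let
$$\Phi(x,x')=\sum_{\pi\in E}\sum_{i,j}(f_\pi1_{S_{\pi ij}})(x)\,(g_\pi1_{S'_{\pi ij}})(x').$$
Then
$$0\le\Phi(x,x')\le\Pr(E\mid x,x'),\qquad\mathbb E_{\mathcal D_0}\Phi\ge\Pr\nolimits_{\mathcal D_0}(E)-(\mathcal I+6)/t. \tag{7}$$

On $S_{\pi ij}$ we have $2^{i+j}\le2^{t+1}f_\pi G_\pi$. For each $\pi$, a point $x$ lies in at most $2t+3$ of these sets, and $\sum_\pi\mathbb E[f_\pi G_\pi]=1$. The corresponding facts hold for Bob. Taking $L^2$ norms under the marginals of $\mathcal D_0$, we obtain
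$$\sum_{\pi,i,j}\|f_\pi1_{S_{\pi ij}}\|\,\|g_\pi1_{S'_{\pi ij}}\|\le\sum_{\pi,i,j}2^{i+j+1}\big(\Pr(S_{\pi ij})+\Pr(S'_{\pi ij})\big)\le2^{t+3}(2t+3). \tag{8}$$

*Step 2: a Fourier representation.* Define
$$\Psi(y)=\int\Phi(x,y-x)\sqrt{\nu(x)\nu(y-x)}\,dx=e^{-\|y\|^2/(8W^2)}\,\mathbb E_z\Phi\Big(z+\frac y2,-z+\frac y2\Big).$$
This function takes values in $[0,1]$ and is a sum of convolutions of $L^2$ functions. By Jensen's inequality, each marginal density of $\mathcal D_0$ is at least $e^{-\mathbb E\|w\|^2/(8W^2)}\nu\ge\nu/2$. Plancherel's theorem and (8) therefore give
$$\Psi(y)=\int e^{\mathrm i\langle\omega,y\rangle}\,d\vartheta(\omega)$$
for a complex measure $\vartheta$ of total variation at most $2^{t+4}(2t+3)$.

*Step 3: insensitivity to shifts.* Let
$$\psi(a)=\mathbb E\Psi(w+a)=\int e^{\mathrm i\langle\omega,a\rangle}\phi(\omega)^{s-2}\,d\vartheta(\omega).$$
By (6), the frequencies $\|\omega\|>4$ contribute at most $\eta:=2^{6-s/2}(s+3)$, uniformly in $a$. The remaining part is thus bounded by $1+\eta$ everywhere and has frequencies of norm at most $4$. By Bernstein's inequality for band-limited functions, it is $4(1+\eta)$-Lipschitz. Hence
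$$|\psi(a)-\psi(0)|\le4(1+\eta)\|a\|+2\eta .$$

The definition of $\Psi$ also gives $\mathbb E_{\mathcal D_a}\Phi\ge\psi(a)$ and $\psi(0)\ge\mathbb E_{\mathcal D_0}\Phi-\frac1{200}$. Together with (7),
$$\Pr\nolimits_{\mathcal D_0}(E)-\Pr\nolimits_{\mathcal D_a}(E)\le\frac{\mathcal I+6}t+\frac1{200}+\frac{1+\eta}{25}+2\eta .$$
After averaging over the public coins, the right side is at most $\frac18$ for $s\ge s_0$. ∎

### C.2 Many Pairs

Draw $v^\star\sim N(0,I_d)$, and let $b=v^\star+\xi$ and $a=v^\star/(200\sqrt d)$. Draw $N=\lfloor n/4\rfloor$ pairs $(x_i,x'_i)$ independently. One uniformly random pair $J$ has law $\mathcal D_a$, and the others have law $\mathcal D_0$. Alice receives the $x_i$ and $u_1,\dots,u_H$. Bob receives the $x'_i$. All other columns are zero, and each party normalizes its nonzero columns to unit length.

The design is independent of $\xi$, and
$$v^\star=200\sqrt d\,\Big(x_J+x'_J-\sum_{l=1}^{s-2}\gamma_lu_{j_l}\Big).$$
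After normalization, this is an $s$-sparse representation with expected $L_1$ norm $O(d^{3/2}\sqrt s+sd)=O(m^2)$. For large $c_1$, the instance lies in $\mathcal C(s,B,0)$ with probability at least $0.99$.

Fix $(v^\star,b)$ and a $C$-bit protocol. Have Alice append one bit indicating the event $E=\{\|\hat v-v^\star\|^2\ge d/4\}$. We turn this into a protocol for a single input pair. The parties publicly choose $J$ and place their pair in position $J$. They publicly sample $x_{<J}$ and $x'_{>J}$, and privately complete the other pairs according to $\mathcal D_0$.

When all pairs have law $\mathcal D_0$, independence and the chain rule give
$$\sum_iI(\Pi;x_i\mid x_{<i},x'_{\ge i})\le\sum_iI(\Pi;x_i\mid x_{<i},x'_1,\dots,x'_N)\le C+1 .$$
The symmetric bound holds for Bob's columns. The single-pair protocol thus has information cost at most $2(C+1)/N$, which is at most $s/100$ when $C\le c\,ns$. So Lemma 7 applies whenever $\|v^\star\|\le2\sqrt d$, an event of probability at least $0.99$.

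Now average over $(v^\star,b)$. If all pairs have law $\mathcal D_0$, the design is independent of $(v^\star,b)$, and $v^\star\sim N(b/2,I/2)$ given $b$. In that case $E$ has probability at least $\Pr(\chi^2_d\ge d/2)\ge0.99$.

By Lemma 7, in the actual experiment the instance lies in the class and $E$ occurs with probability at least $0.97-\frac18>\frac12$. Hence $R(C)\ge d/8$. ∎
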